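# Hardness of Avoiding Iterative Domination in Extensive-Form Games, with Applications to Counterfactual Regret Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Outside two-player zero-sum games, Counterfactual Regret Minimization (CFR) need not approach a Nash equilibrium. Gibson (2013) offered a weaker guarantee: under certain conditions, CFR eventually avoids iteratively strictly dominated strategies and actions. We ask whether any algorithm can achieve this efficiently. Our main theorem is that finding even one pure strategy that survives iterated strict dominance, in an explicitly given two-player game tree with perfect recall, is at least as hard as Sink-of-Verifiable-Line. The task therefore has no polynomial-time algorithm if subexponentially secure indistinguishability obfuscation and injective one-way functions exist. This holds for symmetric, dominance-solvable games of constant depth, and it persists when only domination by a suitable inverse-polynomial margin counts. The same construction gives an unconditional lower bound. After a polynomial initial phase, standard CFR with simultaneous updates can play nothing but iteratively dominated strategies for $2^{2^{N^{\Omega(1)}}}$ iterations in a game of size $N$. Finally, avoiding iteratively dominated actions in Gibson's sense is NP-hard under Turing reductions, even in two-player zero-sum games.

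## 1. Introduction

CFR [2] is a standard method for computing strategies in large imperfect-information games. In the two-player zero-sum case its average profile approaches a Nash equilibrium. In other games equilibria are hard to compute, yet CFR often produces strong play. One would like a weaker standard of rational play that an efficient algorithm can always meet.

Gibson [1] proposed the avoidance of iterative strict domination. This is a modest standard: every strategy used in a Nash or correlated equilibrium meets it. In normal-form games it can be met in polynomial time by linear programming [3]. For game trees those programs are exponentially large, and Gibson presented CFR as a way around them. His theorems are asymptotic, however. They leave open whether CFR, or any other method, reaches the standard in a reasonable time.

We give three answers. Firstly, finding a single strategy that survives iterated strict dominance is at least as hard as Sink-of-Verifiable-Line (SVL), the problem on which the first cryptographic hardness results for Nash equilibrium were based [4, 5]. Recent hardness results for correlated equilibria in game trees ask for an entire equilibrium of bounded support [11]. We ask for one pure strategy of one player, with no supporting belief or certificate. Secondly, and with no complexity assumption, standard CFR can need doubly exponentially many iterations to settle on surviving strategies. Expanding the normal form and solving the linear programs takes only singly exponential time. Thirdly, avoiding iteratively dominated *actions* is NP-hard, already in zero-sum games.

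Sections 2 and 3 give background and earlier work on games and regret minimization. Section 4 treats dominated actions, Section 5 states the two theorems on dominated strategies, and Section 6 concludes. Each result is followed by a proof or a sketch, and the sketched proofs are given in full in Appendix A.

## 2. Games

### 2.1. Extensive Form

We consider finite two-player extensive-form games with chance and perfect recall. The tree, the information sets, and the rational probabilities and payoffs are listed explicitly.

Player $i$ has information sets $\mathcal I_i$, actions $A(I)$ at $I\in\mathcal I_i$, pure strategies $\mathcal S_i$, behavioral strategies $\Sigma_i$, and expected utility $u_i$. A behavioral strategy induces a distribution on pure strategies by independent sampling at each information set. Its **support** is the support of that distribution. Pure strategies that differ only at information sets excluded by their own earlier moves form one **reduced strategy**. We write $\pi_i^\sigma(I)$ for player $i$'s contribution to the probability of reaching $I$.

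### 2.2. Solution Concepts

**Definition 1.** Fix $\epsilon\ge0$ and let $S_i^0=\mathcal S_i$. Obtain $S_i^{k+1}$ from $S_i^k$ by deleting every $s$ for which some $\sigma_i\in\Sigma_i$ satisfies
$$u_i(\sigma_i,s')>u_i(s,s')+\epsilon\qquad\text{for all }s'\in S_{-i}^k .$$
A pure strategy that is never deleted is an **$\epsilon$-survivor**. A $0$-survivor is a **survivor**, and all other pure strategies are **iteratively strictly dominated**. The game is **dominance solvable** if each player's survivors form one reduced strategy.

A **belief** is a distribution on the opponent's pure strategies. By the minimax theorem, $s\in S_i^k$ belongs to $S_i^{k+1}$ exactly when it is an $\epsilon$-best response to some belief on $S^k_{-i}$. Thus the survivors are the rationalizable strategies of Bernheim and Pearce [6, 7], and every survivor is an $\epsilon$-survivor. A behavioral strategy that is not iteratively strictly dominated has only survivors in its support, so it suffices to study pure strategies.

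Wang et al. [8] learn $\epsilon$-survivors with a number of samples polynomial in $1/\epsilon$ and the number of pure strategies. In a game tree the latter number can be exponential.

The closest hardness results concern correlated equilibria. Anagnostides et al. [9] reduce fixed points of contractions to correlated equilibria of concave games. There the payoff function evaluates the given map directly, which the payoffs of an explicit tree cannot do. The same authors prove PPAD-hardness for polytope games under prescribed support bounds [10]. Cheval et al. [11] place normal-form correlated equilibrium of game trees in PPAD, and prove hardness under a quadratic support bound. These results do not imply that a single survivor in a game tree is hard to find.

### 2.3. Sink-of-Verifiable-Line

An instance of **SVL** [4, 5] consists of Boolean circuits $\mathrm{Next}$ and $\mathrm{Ver}$, a string $x_0$, and an integer $E$ written in binary. Put $x_{t+1}=\mathrm{Next}(x_t)$. It is promised that, for $0\le t\le E$,
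$$\mathrm{Ver}(x,t)=1\iff x=x_t.$$
The task is to find the **sink** $x_E$.

Bitansky, Paneth and Rosen [5] prove the following. If indistinguishability obfuscation and injective one-way functions exist, both with subexponential security, then there is an efficiently samplable distribution of SVL instances on which every probabilistic polynomial-time algorithm succeeds with negligible probability.

## 3. Regret Minimization

### 3.1. CFR

The **counterfactual value** $v_i(I,\sigma)$ sums, over the histories $h\in I$, the probability that chance and the opponent play to $h$ times player $i$'s expected payoff from $h$. Let $\sigma_{(I\to a)}$ be $\sigma$ modified to play $a$ at $I$, and set
$$R_i^T(I,a)=\sum_{t=1}^T\big(v_i(I,\sigma^t_{(I\to a)})-v_i(I,\sigma^t)\big).$$
By **standard CFR** we mean the unsampled algorithm with simultaneous updates. It chooses $\sigma_i^{T+1}(I,\cdot)$ proportional to the positive part of $R_i^T(I,\cdot)$. When no entry is positive, as on the first iteration, it chooses uniformly.

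We use two known facts. For every strategy $\sigma_i$, by [1, Lemma 1],
$$\sum_{t=1}^T\big(u_i(\sigma_i,\sigma_{-i}^t)-u_i(\sigma^t)\big)=\sum_{I\in\mathcal I_i}\pi_i^{\sigma}(I)\sum_{a\in A(I)}\sigma_i(I,a)R_i^T(I,a).\tag{1}$$
If payoffs lie in $[-1,1]$, then by [2, Theorem 4] the left side is at most $T\rho_T$, where
$$\rho_T=2|\mathcal I_i|\sqrt{\max_I|A(I)|/T}.\tag{2}$$

### 3.2. Other Work on Regret and Domination

Viossat and Zapechelnyuk [13] relate normal-form regret dynamics to perturbed fictitious play. Lemma 5 below is a version of that connection for CFR. Wu, Xu and Yao [14] show that dual averaging can need exponential time to remove iteratively dominated strategies in normal-form games, because each removal must overcome the accumulated history. Our lower bound for CFR exploits the same effect over exponentially many rounds of removal in a small tree. A doubly exponential lower bound for fictitious play in multiplayer potential games appears in [15].

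## 4. Dominated Actions

Following [1], an action $a$ at $I\in\mathcal I_i$ is **strictly dominated** if some $\sigma_i'$ satisfies
$$v_i(I,\sigma_{(I\to a)})<v_i(I,(\sigma_i',\sigma_{-i}))$$
for every profile $\sigma$ under which chance and the opponent reach $I$ with positive probability. Such actions are removed repeatedly. We remove them only at information sets that chance and the opponent can still reach, since elsewhere the condition is vacuous. A strategy **avoids** the removed actions if $\pi_i^\sigma(I)\sigma_i(I,a)=0$ for each of them.

Ganzfried [16] tests domination in polynomial time when the player has no later decision. The general case is harder.

**Proposition 1.** *In two-player zero-sum games, deciding whether an action is strictly dominated is coNP-hard. Finding a strategy that avoids all iteratively strictly dominated actions is NP-hard under Turing reductions.*

*Proof Sketch.* Player 1 has two actions, each of which is undominated exactly when an associated Max-Cut instance is positive. Player 2 must guess which was taken, and guessing a removed action becomes dominated. Avoiding this error requires selecting a positive instance from a pair, which suffices to solve satisfiability. ∎

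## 5. Theoretical Analysis

We now turn to strategies. Any pure strategy used in a correlated equilibrium survives, so by [11] finding a survivor reduces to a problem in PPAD. It is therefore not NP-hard unless NP = coNP, and a different source of hardness is needed.

**Theorem 1.** *From an SVL instance of size $n$ one can construct in polynomial time a number $\epsilon\ge1/\mathrm{poly}(n)$ and a two-player game with perfect recall such that:*

1. *the game is symmetric and dominance solvable, its depth is bounded by an absolute constant, and its payoffs lie in $[-1,1]$;*
2. *the sink can be computed in polynomial time from any $\epsilon$-survivor of either player.*

*Proof Sketch.* Each pure strategy spells out a binary word. Certain *legal* words encode a time on the line, together with a checkpoint for each binary prefix of that time. We arrange that every approximate best response spells a legal word. We also arrange that, against any mixture of legal words, it spells a time later than the earliest time in the mixture, unless that time is already the last. Each round of deletion then advances the earliest remaining time.

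There are two obstacles. Payoffs are linear in the opponent's strategy, so they cannot verify checkpoints directly. We show that constantly many extra private moves let a best response evaluate constant-depth ReLU networks of the opponent's mean word.

Moreover, a belief may mix exponentially many words, none of which can be recovered from the mean. But every distribution on times has either one heavy time or two heavy sibling prefixes, and hashing makes the checkpoints of heavy prefixes readable. In the first case the response takes one step along the line. In the second it can jump to the start of the later prefix. ∎

**Corollary 1.** *Suppose that subexponentially secure indistinguishability obfuscation and injective one-way functions exist. Then no randomized algorithm running in time $\mathrm{poly}(N,1/\epsilon)$ outputs an $\epsilon$-survivor with probability at least $1/\mathrm{poly}(N)$ in every two-player game of size $N$ with payoffs in $[-1,1]$.*

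*Proof.* Together with Theorem 1, such an algorithm would solve SVL with non-negligible probability, contradicting [5]. ∎

One can sample a pure strategy from a behavioral one. The corollary therefore covers both the current and the average profile of every CFR variant that is run for polynomial time. For standard CFR we can drop the assumption and obtain a much larger bound.

**Theorem 2.** *For each $D\ge1$ there are a symmetric two-player game of size $\mathrm{poly}(D)$ with payoffs in $[-1,1]$ and an integer $T_0\le\mathrm{poly}(D)$ with the following property. Under standard CFR, whenever*
$$T_0<t<2^{(2^D-1)/(16D)},$$
*every pure strategy in the support of $\sigma_1^t$ or $\sigma_2^t$ is iteratively strictly dominated.*

*Proof Sketch.* Apply the construction to a line with $2^D$ times. After $T_0$ iterations, CFR plays only approximate best responses to the opponent's average. A new time can then appear only once its predecessor makes up an $\Omega(1/D)$ fraction of the whole history. Each step therefore multiplies the iteration count by $1+\Omega(1/D)$. A small delay gadget keeps the first $T_0$ iterations from providing a shortcut. ∎

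### 5.1. Remarks

SVL also captures the promise version of Unique End of Potential Line. Given a single line with recognizable vertices and a strictly increasing integer potential starting at $0$, let $x_t$ consist of $t$ and the last vertex of potential at most $t$. This string can be verified and updated using the successor circuit. By the reductions of Fearnley et al. [12], finding a survivor is thus at least as hard as solving P-matrix linear complementarity problems or finding the sink of a unique sink orientation given by a circuit.

Both theorems extend to three-player zero-sum games, by adding a player who has no moves and balances the payoffs.

Several tools in the proof are borrowed. Writing a ReLU network as a difference of convex functions is standard [18]. Reading a frequent item bit by bit from a hash bucket comes from streaming algorithms [19]. Checkpoints along a binary counter recall Bennett's pebbling [20], which is used for SVL in [4, 5]. Prefix trees also underlie lower bounds on swap regret [21].

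## 6. Conclusion

Avoiding iterative strict domination is easy in normal form. In general-sum game trees it is intractable whenever SVL is, even when dominance determines the solution completely. Standard CFR can take doubly exponential time to achieve it. An explanation of CFR's practical success along these lines must therefore use special features of the games played, such as a small number of rounds of removal.

We have not proved PPAD-hardness. Our reduction needs each time to have exactly one valid label, so it does not extend as it stands to the relaxed SVL problem of [22]. It remains open whether solving a dominance-solvable game tree is as hard as computing a unique Nash equilibrium [23]. Our games also use hidden moves, and the case of publicly observed actions, as in poker, remains open.

## Appendix A. Proofs of Technical Results

### A.1. Proof of Proposition 1

Take two Max-Cut instances $(G_c,k_c)$, for $c\in\{0,1\}$, with $k_c\ge1$. Let $B_c$ be the Laplacian of $G_c$, of order $n_c$. Since $B_c$ is positive semidefinite, the maximum of $x^\top B_cy$ over sign vectors is attained with $x=y$. It equals four times the maximum cut.

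Player 1 chooses *out*, with payoff $0$, or an index $c$. After $c$, a fair coin is tossed.

- On heads, chance draws $(i,j)$ uniformly from $[n_c]^2$. Player 1 sees $i$ and chooses a sign $x_i$. Player 2 sees only $(c,j)$ and chooses a sign $y_j$. Player 1 receives $n_c^2(B_c)_{ij}x_iy_j-4k_c+2$.
- On tails, player 2 guesses $c$ without seeing it. Player 1 receives $-1$ if the guess is right and $0$ otherwise.

The game is zero-sum, and choosing $c$ is worth
$$\tfrac12\big(x^\top B_cy-4k_c+2\big)-\tfrac12\Pr[\text{guess}=c].$$

No sign is ever removed, because both signs tie against uniformly random opposing signs. If instance $c$ is negative, then $c$ is worth at most $-1$ and is dominated by *out*. If it is positive, let player 2 use optimal signs for $c$ and uniform signs for $1-c$. Then $c$ with optimal signs is worth at least $1/2$, while $1-c$ is worth less than $0$. So $c$ is part of a best response and is never removed. This proves coNP-hardness.

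Suppose at least one instance is positive. If $c$ is negative, then once $c$ is removed, guessing $c$ is strictly dominated. This holds in every order of removal. Hence every guess used by an avoiding strategy of player 2 names a positive instance.

We finish with Selman's selection argument [17]. Given a formula, fix its first variable in both ways, reduce the two resulting formulas to Max-Cut, and keep the selected one. This preserves satisfiability. Repeating for all variables and checking the final assignment decides satisfiability. ∎

### A.2. Best Responses That Evaluate Networks

A **network** is a circuit on real inputs whose gates compute either an affine function with integer coefficients or $a\mapsto a^+=\max(a,0)$. It is **shallow** if its depth is bounded by an absolute constant and its size and coefficient magnitudes are polynomially bounded. All networks below can be constructed in polynomial time.

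Shallow networks compute the minimum and maximum of two numbers, and also $\mathrm{clip}(a)=a^+-(a-1)^+$, the nearest point of $[0,1]$ to $a$. For integer $a$ we have $\mathbf 1[a\ge0]=(a+1)^+-a^+$. On Boolean inputs, shallow networks therefore simulate polynomial-size constant-depth circuits of unbounded fan-in. They also test whether a sum with polynomially bounded integer weights lies in a given set.

**Lemma 1.** *Let $O$ be a set of polynomially many options. For each $o\in O$, let $g_o:[0,1]^M\to[0,1]$ and $w_o:[0,1]^M\to[0,1]^M$ be shallow networks. For $z\in\{0,1\}^M$ put*
$$\Phi(o,z;p)=g_o(p)-\sum_{j=1}^M|z_j-w_{o,j}(p)|.$$
*One can construct in polynomial time an inverse-polynomial $\epsilon$ and a symmetric constant-depth game, with perfect recall and payoffs in $[-1,1]$, that has the following properties. Each pure strategy $s$ determines an option $o(s)$ and a word $z(s)\in\{0,1\}^M$. Expected payoffs depend on the opponent only through the opponent's mean word. If $s$ is an $\epsilon$-best response to a belief with mean word $p$, then*
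$$\Phi(o(s),z(s);p)\ge\max_{o,z}\Phi(o,z;p)-\tfrac14.\tag{3}$$

*Proof.* Consider a one-player tree with perfect information, uniform chance moves, and leaves labeled by affine functions of $p$. Call its optimal expected label a *tree function* of $p$. Tree functions are closed under nonnegative scaling. They are closed under maxima, by adding a decision node. They are closed under sums of $k$ terms, by adding a chance node and multiplying all labels by $k$.

Every gate of a network is a difference $F-G$ of tree functions. This is clear for inputs. For an affine gate, collect the terms according to sign. For the other gates, use
$$(F-G)^+=\max(F,G)-G.$$
Each layer adds constant depth and multiplies sizes and coefficients by a polynomial. For a shallow network, the trees thus have constant depth, polynomial size, and polynomially bounded integer coefficients.

For $o\in O$, $j\in[M]$ and $b\in\{0,1\}$, define
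$$f_{o,j,b}=\mathbf 1[j=1]\,g_o-|b-w_{o,j}|.$$
The absolute value equals $w_{o,j}$ or $1-w_{o,j}$, so this is a shallow network. For each triple $\gamma=(o,j,b)$, write $f_\gamma=F_\gamma-G_\gamma$, and let $G=\sum_\gamma G_\gamma$. Then
$$f_\gamma+G=F_\gamma+\sum_{\gamma'\ne\gamma}G_{\gamma'}$$
is a tree function.

Each player walks through a private copy of the following tree. The player chooses $o$, chance reveals a uniform $j\in[M]$, the player chooses $b$, and the walk continues in the tree for $f_{o,j,b}+G$. Player 1 walks first and player 2 second. Their chance moves are independent, and neither observes the other's walk. The game has perfect recall, polynomial size and constant depth. Let $o(s)$ be the option chosen by $s$, and let $z_j(s)$ be its bit after $o(s)$ and $j$.

Suppose a player's walk ends at the label $a_0+\sum_ja_jp_j$ and the opponent's walk passes through $(j',b')$. The player receives
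$$(a_0+Ma_{j'}b')/\Lambda,$$
where the polynomially bounded positive integer $\Lambda$ bounds all numerators in absolute value. Since $j'$ is uniform, the expectation of this payoff is the label at the mean word $p$, divided by $\Lambda$. The best payoff among strategies with option $o$ and word $z$ is therefore
$$\frac1\Lambda\Big(G(p)+\frac1M\Phi(o,z;p)\Big).$$
Taking $\epsilon=1/(4M\Lambda)$ gives (3). ∎

### A.3. Encoding the Line

**Lemma 2.** *From an SVL instance one can compute in polynomial time integers $D,m\ge1$, a string $y_0$, and constant-depth circuits $\mathrm{Next}'$ and $\mathrm{Ver}'$ with the following property. Put $\Theta=2^D-1$. There are strings $y_0,\dots,y_\Theta\in\{0,1\}^m$ such that $\mathrm{Ver}'(y,\theta)=1$ exactly when $y=y_\theta$, such that $\mathrm{Next}'(y_\theta,\theta)=y_{\theta+1}$ for $\theta<\Theta$, and such that $y_\Theta$ contains the sink.*

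*Proof.* Choose the least $D_1$ with $2^{D_1}>E$, and redefine $x_t=x_E$ for $t>E$. Adjust both circuits accordingly, giving $t$ to $\mathrm{Next}$ as an extra input, and assume fan-in at most two. Let $C(x,t)$ be a circuit that computes $x'=\mathrm{Next}(x,t)$ and then evaluates a copy of $\mathrm{Ver}$ on $(x',t+1\bmod 2^{D_1})$. Pad $C$ to $2^{D_2}-1$ gates, listed in topological order. Put $D=D_1+D_2$.

For $\theta=2^{D_2}t+k$ with $0\le k<2^{D_2}$, the string $y_\theta$ consists of:

- the string $x_t$;
- the values of all gates of $\mathrm{Ver}$ on $(x_t,t)$;
- the values of the first $k$ gates of $C$ on $(x_t,t)$, followed by zeros.

The circuit $\mathrm{Ver}'$ checks in parallel that every recorded gate agrees with its inputs, that the recorded output of $\mathrm{Ver}$ is $1$, and that the unused positions are zero. By the promise, only $y_\theta$ passes.

If $k<2^{D_2}-1$, then $\mathrm{Next}'$ evaluates one more gate. Otherwise it copies $x_{t+1}$ and its verification values from the third part into the first two, and clears the third. Both circuits have constant depth. ∎

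**Records.** Call $\theta\in\{0,\dots,\Theta\}$ a *time*, and write its bits as $\theta_1,\dots,\theta_D$, most significant first. Let $\theta|\ell$ be $\theta$ with all bits after the first $\ell$ set to zero. The *record* of $\theta$ is
$$Y_\theta=(\theta,y_{\theta|0},y_{\theta|1},\dots,y_{\theta|D})\in\{0,1\}^L,\qquad L=D+(D+1)m.$$
Put $\mathrm{succ}(\theta)=\min(\theta+1,\Theta)$.

Constant-depth circuits can test whether a string is a record and can compare the times of two records. They can compute $Y_{\theta|\ell}$ from $Y_\theta$, since $(\theta|\ell)|k=\theta|\min(k,\ell)$. They can also compute $Y_{\mathrm{succ}(\theta)}$ from $Y_\theta$. Indeed, for $\theta<\Theta$, each $(\theta+1)|k$ equals either $\theta|k$ or $\theta+1$, so one application of $\mathrm{Next}'$ suffices.

**Words.** Put $\delta=1/(2D)$, and choose a prime $q$ between $16LD^2$ and $32LD^2$. For $r\in\mathbb F_q$ let
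$$h_r(\theta)=\sum_{k=1}^D\theta_kr^{k-1}\in\mathbb F_q.$$
Two distinct times collide for fewer than $D$ values of $r$.

A *slot of level* $\ell\in[D]$ is a triple $X=(\ell,r,a)$ with $r,a\in\mathbb F_q$. A word has a coordinate $(X,i,b)$ for each slot $X$, each $i\in[L]$ and each $b\in\{0,1\}$. Thus $M=2LDq^2$.

The *legal word* $W_\theta$ has a $1$ at $(X,i,b)$ exactly when $h_r(\theta|\ell)=a$ and bit $i$ of $Y_{\theta|\ell}$ equals $b$. When $h_r(\theta|\ell)=a$, we say that $W_\theta$ *posts* $Y_{\theta|\ell}$ in $X$. The slots of level $D$ reveal $Y_\theta$. The map $Y_\theta\mapsto W_\theta$ is computed by a shallow network, because each hash condition tests an integer sum between $0$ and $Dq$.

**Reading a slot.** For $p\in[0,1]^M$ define
$$e_X(p)=\sum_{i=1}^L\Big[\big(\delta-\max(p_{X,i,0},p_{X,i,1})\big)^++\min(p_{X,i,0},p_{X,i,1})\Big],$$
$$c_X(p)=\mathrm{clip}\big(2-8e_X(p)/\delta\big),\qquad d_{X,i}(p)=\mathrm{clip}\big(2(p_{X,i,1}-p_{X,i,0})/\delta\big).$$
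Here $d_X$ is the string read from the slot, and $c_X$ measures how clearly it can be read. Since $1/\delta$ is an integer, both are shallow networks.

**Lemma 3.** *Let $\mu$ be a distribution on words, with mean $p$.*

*(i) If $c_X(p)>0$, then $d_X(p)$ is Boolean. Suppose in addition that $\mu=\mu'+\mu''$ for nonnegative measures, where $\mu'$ is carried by legal words and $\mu''$ has total mass $\xi$. Then the words posting $d_X(p)$ in $X$ have $\mu'$-mass greater than $\delta/2-\xi$.*

*(ii) Suppose $\mu$ is carried by legal words, and the words $W_\theta$ with $\theta|\ell=\kappa$ have mass at least $\delta$. Then some slot $X$ of level $\ell$ has $c_X(p)=1$ and $d_X(p)=Y_\kappa$.*

*Proof.* (i) We have $e_X<\delta/4$. For every $i$, the larger of $p_{X,i,0}$ and $p_{X,i,1}$ exceeds $3\delta/4$. The smaller ones sum over $i$ to less than $\delta/4$. Each gap therefore exceeds $\delta/2$, and $d_{X,i}$ is the bit indexing the larger coordinate.

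Considering $i=1$ shows that the words posting something in $X$ have $\mu'$-mass greater than $3\delta/4-\xi$. A word posting a record other than $d_X$ has a $1$ in one of the smaller coordinates. Such words have total mass less than $\delta/4$. Subtracting gives the claim.

(ii) For uniform $r$, the expected mass of the times $\theta$ with $\theta|\ell\ne\kappa$ and $h_r(\theta|\ell)=h_r(\kappa)$ is at most $D/q\le\delta/(8L)$. Fix an $r$ achieving this bound, and let $X=(\ell,r,h_r(\kappa))$. For each $i$, the coordinate agreeing with $Y_\kappa$ is at least $\delta$, and the other is at most $\delta/(8L)$. Hence $e_X\le\delta/8$, so $c_X=1$ and $d_X=Y_\kappa$. ∎

### A.4. Proof of Theorem 1

Apply Lemma 1 with the following options. We call $g_o$ the *score* of $o$.

- **Reset** has score $1/2$ and output $w_o=W_0$.
- **Step$(X)$**, for each slot $X$ of level $D$, tests whether $d_X$ is a record $Y_\kappa$. Its score is the minimum of $c_X$ and the test result. Its output is $W_{\mathrm{succ}(\kappa)}$.
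- **Jump$(X,X')$**, for each ordered pair of slots of equal level, tests whether $d_X$ and $d_{X'}$ are records $Y_\kappa$ and $Y_{\kappa'}$ with $\kappa<\kappa'$. Its score is the minimum of $c_X$, $c_{X'}$ and the test result. Its output is $W_{\kappa'}$.

The tests and outputs are computed by the shallow networks above and clipped to $[0,1]$, so they are defined for every $p$. If a Step or Jump option has positive score, then its readings are Boolean by Lemma 3(i), and its test is passed. Consequently, *every option with positive score outputs a legal word*.

**Lemma 4.** *If $(o,z)$ satisfies (3), then $g_o(p)>0$ and $z=w_o(p)$ is legal. If moreover some option has score $1$, then $o$ is not Reset.*

*Proof.* Reset with the word $W_0$ attains $\Phi=1/2$, so $\Phi(o,z;p)\ge1/4$. Thus $g_o(p)>0$ and $w_o(p)$ is legal. The Hamming distance from $z$ to $w_o(p)$ is at most $3/4$, hence zero. If some option has score $1$, it attains $\Phi=1$ with its own output. Then $g_o(p)\ge3/4$, which excludes Reset. ∎

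We claim that, for both players and all $k\ge0$, every strategy in $S_i^{k+1}$ has a legal word of time at least $\min(k,\Theta)$. For $k=0$ this is Lemma 4. For the induction step, let $\mu$ be a belief whose words are all legal with times at least $\tau$. It suffices to show that every $\epsilon$-best response to $\mu$ has time at least $\mathrm{succ}(\tau)$.

*Some option has score $1$.* Descend the binary tree of prefixes, maintaining a prefix of length $\ell$ with mass at least $1-\ell\delta$. Start from the empty prefix. If both extensions of the current prefix have mass at least $\delta$, then Lemma 3(ii) gives a Jump option of score $1$. Otherwise move to the heavier extension, which loses less than $\delta$. If the descent reaches length $D$, then a single time has mass at least $1/2\ge\delta$, and Lemma 3(ii) gives a Step option of score $1$.

By Lemma 4, an $\epsilon$-best response therefore uses a Step or Jump option of positive score and spells its output.

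*Every such option makes progress.* We use Lemma 3(i) with $\xi=0$. For Step$(X)$, the reading is $Y_\theta$ for some time $\theta$ in the support of $\mu$. The output has time $\mathrm{succ}(\theta)\ge\mathrm{succ}(\tau)$.

For Jump$(X,X')$ at level $\ell$, the readings are $Y_{\theta|\ell}$ and $Y_{\theta'|\ell}$ for times $\theta,\theta'$ in the support, with $\theta|\ell<\theta'|\ell$. Both truncations are multiples of $2^{D-\ell}$, so the output time satisfies
$$\theta'|\ell\ \ge\ \theta|\ell+2^{D-\ell}\ >\ \theta\ \ge\ \tau.$$

This proves the claim. Every $\epsilon$-survivor therefore spells $W_\Theta$, from which the sink can be read.

It remains to make the game dominance solvable. Number the leaves of the private tree $1,2,\dots$, and let $\pi_k$ be the product of the chance probabilities on the path to leaf $k$. Let $Q$ be a common denominator of the expected payoffs of all pure profiles. We may take $\Lambda$ times the square of the product of all chance fan-outs in the private tree, which has polynomial bit length. Put
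$$\eta=\min(\epsilon/2,1/Q)\cdot\min_k\pi_k.$$

Give a player the bonus $\eta2^{-k}/\pi_k$ whenever that player's walk ends at leaf $k$. The expected bonus of a pure strategy is $\eta\sum2^{-k}$, summed over the leaves compatible with it. This number lies in $(0,\eta)$ and differs between any two reduced strategies.

An $\epsilon/2$-best response in the new game is an $\epsilon$-best response in the old one. Hence every new $\epsilon/2$-survivor spells $W_\Theta$. Since $\eta\le1/Q$, distinct reduced strategies have distinct payoffs against $W_\Theta$. Exactly one reduced strategy therefore survives exact deletion. Finally, halve all payoffs so that they lie in $[-1,1]$, and use the margin $\epsilon/4$. ∎

### A.5. Proof of Theorem 2

Let $\mu^T$ be the belief that draws $t$ uniformly from $[T]$ and then draws a pure strategy from $\sigma^t_{-i}$.

**Lemma 5.** *Under standard CFR with payoffs in $[-1,1]$, every pure strategy in the support of $\sigma_i^{T+1}$ is a $\rho_T$-best response to $\mu^T$.*

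*Proof.* Fix $I$ and write $R^t=R_i^t(I,\cdot)$. The increment $R^t-R^{t-1}$ is orthogonal to $\sigma_i^t(I,\cdot)$. If $R^{t-1}$ has a positive entry, then
$$\langle(R^{t-1})^+,R^t\rangle=\|(R^{t-1})^+\|^2>0,$$
so $R^t$ has one too. If $R^{t-1}=0$, then play is uniform and the entries of $R^t$ sum to zero. By induction, $R^T$ is zero or has a positive entry. In both cases, every action used at iteration $T+1$ has nonnegative regret.

For a pure strategy $s$ in the support, (1) now gives $\sum_tu_i(s,\sigma^t_{-i})\ge\sum_tu_i(\sigma^t)$. By (2), the right side is within $T\rho_T$ of the total payoff of the best fixed strategy. ∎

**The game.** Use Sections A.3 and A.4 with the trivial line $y_\theta=0$, for $0\le\theta\le\Theta=2^D-1$, and omit the bonuses. Add an input $p_*$ to the networks, and replace each Step or Jump score $g_o$ by
$$\min\big(g_o,\mathrm{clip}(2p_*-1)\big).$$
Lemma 4 remains valid. Build the private tree as in Lemma 1. Its labels now have the form $a_0+\sum_ja_jp_j+a_*p_*$.

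Each player's walk now begins with a uniform chance move among three branches. The main branch is the tree just built. In the second branch the player chooses a bit $\alpha$, and in the third a bit $\beta$. For an integer $K$ fixed below, the payoffs are as follows.

- The main branch pays $(a_0/3+Z)/\Lambda$. Here $Z=Ma_{j'}b'$ if the opponent passes through $(j',b')$ in the main branch, $Z=a_*\beta'$ if the opponent chooses $\beta'$ in the third branch, and $Z=0$ otherwise. Again $\Lambda$ bounds the numerators.
- The second branch pays $\alpha$.
- The third branch pays $\beta/K$ if the opponent's walk chooses $\alpha'=1$, pays $-\beta$ if it chooses $\alpha'=0$, and pays $0$ otherwise.

Let $p_*$ be the probability that the opponent's strategy specifies $\beta'=1$. A main leaf then pays its label divided by $3\Lambda$ in expectation. The three branches are optimized separately, so every $\epsilon$-best response satisfies (3) for $\epsilon=1/(36M\Lambda)$.

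Neither $\epsilon$ nor $\rho_T$ depends on $K$. Choose $T_0\le\mathrm{poly}(D)$ so that $\rho_T\le\epsilon$ for all $T\ge T_0$. Then set
$$T_1=4T_0/\delta,\qquad K=4T_1+1.$$

**The survivors.** Exact deletion removes every strategy with $\alpha=0$ in the first round, and every strategy with $\beta=0$ by the second. From then on $p_*=1$, and the induction of Section A.4 applies. Every survivor spells $W_\Theta$.

**The delay.** CFR plays $\alpha=1$ from iteration 2 onward. Up to a common positive factor, the advantage of $\beta=1$ over $\beta=0$ is $(1/K-1)/2$ at iteration 1 and $1/K$ afterwards. Hence the regret of $\beta=0$ is positive after iteration 1, and it stays unchanged while $\beta=0$ is played. During that period, the regret of $\beta=1$ after iteration $t$ is
$$\frac{1-K}{4K}+\frac{t-1}K=\frac{t-1-T_1}K.$$
So $\beta=0$ is played at iterations $2,\dots,T_1+2$. In particular, $\mu^T$ has $p_*\le1/2$ for all $T\le T_1$.

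By Lemmas 4 and 5, every word played after iteration $T_0$ is legal. For $T_0\le T\le T_1$, only Reset has positive score against $\mu^T$, so iteration $T+1$ plays only $W_0$.

**Slow progress.** Let $t_\theta$ be the first iteration after $T_0$ at which either player's support contains a word of time at least $\theta$. Then $t_0=T_0+1$, and $t_\theta\ge T_1+2$ for $\theta\ge1$. We may assume that $t_\Theta$ is finite, since otherwise the theorem is immediate.

Fix $\theta\ge1$, put $T=t_\theta-1$, and let $s$ be a pure strategy that witnesses $t_\theta$. Split $\mu^T=\mu'+\mu''$, where $\mu''$ is the contribution of the first $T_0$ iterations. Its mass is $T_0/T\le\delta/4$. The measure $\mu'$ is carried by legal words with times less than $\theta$.

By Lemmas 4 and 5, $s$ uses an option of positive score and spells its output. That option is not Reset, whose output has time $0$. Nor is it a Jump, since by Lemma 3(i) the output time would be a truncation of a time in the support of $\mu'$, and hence less than $\theta$. It is therefore a Step that reads some $Y_\kappa$ with $\kappa\ge\theta-1$.

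Lemma 3(i) gives $\mu'(W_\kappa)>\delta/4$. Only the iterations $t_{\theta-1},\dots,T$ can contribute to this mass. Therefore
$$t_\theta-t_{\theta-1}>\frac{\delta T}{4}\ge\frac{\delta\,t_{\theta-1}}{8}=\frac{t_{\theta-1}}{16D}.$$
Multiplying over $\theta=1,\dots,\Theta$ gives
$$t_\Theta\ge\Big(1+\frac1{16D}\Big)^{\Theta}\ge2^{\Theta/(16D)}.$$
At no iteration strictly between $T_0$ and $t_\Theta$ does either player spell $W_\Theta$. Every pure strategy played in that range is therefore iteratively strictly dominated. ∎
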